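# Online Web Crawling without the Poisson Assumption: Sharp Bounds on the Value of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A web crawler must keep local copies of pages fresh with limited bandwidth. Most of the theory, including the online change rate estimators of Avrachenkov, Patil and Thoppe, assumes that pages change as Poisson processes. One number then describes each page, and a fixed schedule is all that is needed. For other change processes, optimal crawling is a partially observed control problem. We determine how much can be lost by ignoring this.

Let the times between changes of each page be IID, with any law of finite mean. Our benchmark is the best crawler that knows these laws and learns, at every crawl, the page's change history and the time of its next change. We prove that periodic crawling, which uses no feedback, retains at least $1/2$ of the benchmark's freshness. Poisson crawling retains $1/e$. Poisson crawling at the rates implied by the misspecified Poisson model retains about $0.322$. All three constants are sharp. For laws with decreasing failure rate, the sharp constants are $1-1/e$, $1/2$ and $2/(3+\sqrt2)$. The constant $1/2$ also holds in slotted time with exactly one crawl per slot. Finally, we give an online algorithm that sees one bit per crawl and knows none of the laws. It attains the periodic guarantee up to an error that depends only on the number of crawls per page.

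## 1 Introduction

A search engine answers queries from local copies of web pages. A copy becomes stale when its page changes, and stays stale until the next crawl. The crawling problem is to maximize the weighted fraction of time during which the copies are fresh, subject to a bound on the total crawling rate. The same problem arises in database synchronization.

The classical model takes the changes of each page to be a Poisson process. The crawls of a page should then be evenly spaced [6, 7], and only their rates have to be chosen. Azar et al. [2] gave an efficient algorithm for the optimal rates of a randomized crawler. Avrachenkov, Patil and Thoppe [1] showed how to estimate the unknown change rates online, using only one bit per crawl, and proposed feeding these estimates to that algorithm. Upadhyay et al. [16] proved a regret bound in the same model.

All of this depends on the memoryless property. Edit histories, however, are often bursty [18], and other pages are updated on a timetable. For such pages, the outcome of one crawl indicates when the next crawl would be useful. The optimal crawler must then track a belief about every page and share bandwidth among these beliefs. Earlier studies of non-Poisson pages treat estimation [15], or schedules that do not exploit this information [11, 13, 17]. They leave two questions open. How much better can a fully adaptive crawler be? And what does the method of [1] achieve when its model is wrong?

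We answer both questions for arbitrary renewal processes. Our main result is a comparison theorem. Suppose an adaptive crawler achieves freshness $F$ on some page with crawling rate $p$. Then every fixed stationary schedule achieves, on that page, at least $F$ times what it achieves on a page that changes exactly every $1/p$ time units. The worst case over all laws and all adaptive policies thus reduces to one integral.

We then derive the exact worst-case performance of periodic crawling, of Poisson crawling, and of the fixed point of the procedure in [1]. We also combine estimation with optimization, a direction suggested in [1], in a single algorithm whose guarantee holds for all renewal laws.

Section 2 gives the model and summarizes the results. Section 3 proves the guarantees for fixed schedules, and Section 4 shows that they are sharp. Section 5 analyzes the online algorithm. Section 6 lists some open questions. The appendix states the classical results we use.

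## 2 Setup, Goal, and Key Contributions

**Setup**: There are $N$ pages, with known weights $w_i>0$ that sum to $1$. The pages change according to independent stationary renewal processes on $\mathbb R$. We drop the index $i$ when discussing one page. The gaps between its changes are IID copies of a variable $X>0$ with mean $\mu<\infty$.

Let $R(u)$ be the time from $u$ to the first change strictly after $u$. Let $A(u)$ be the time since the last change at or before $u$. Both are distributed as a variable $R$ with density $\Pr(X>r)/\mu$ on $r>0$.

We call a page *clockwork* if $X$ is constant. We call it *bursty* if $X$ has decreasing failure rate, that is, if $\log\Pr(X>r)$ is convex. Bursty laws include mixtures of exponentials, as well as Weibull and gamma laws with shape at most $1$.

The local copy is *fresh* at time $u$ if the page was crawled at some $s\le u$ and did not change in $(s,u]$. We compare two kinds of crawlers.

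An *informed crawler* knows all the laws and operates on $[0,T)$, starting with an empty cache. It chooses the time and page of each crawl as a measurable function of a private random seed and the answers to its earlier crawls. The answer to a crawl at time $s$ lists all changes of that page in $[0,s]$ and also its first change after $s$. Nothing is observed between crawls. A special case is the *bit crawler* of [1], which only sees the indicator $I_k$ that the page changed between its $(k-1)$-th and $k$-th crawls.

The crawler's *rate* $p_i$ on page $i$ is its expected number of crawls of that page divided by $T$. Its *freshness* $F_i$ is the expected fraction of $[0,T)$ during which that copy is fresh. Given a bandwidth $B>0$, let
$$
\mathrm{OPT}=\sup\Big\{\sum_i w_iF_i:\ \text{informed crawlers with }\sum_i p_i\le B\Big\}.
$$

A *blind schedule* for a page is a stationary point process of crawl times that is independent of the changes. Let $G(x)$ be the probability that it has a point in a given interval of length $x$. This function is concave and nondecreasing. The copy is fresh at $u$ exactly when $[u-A(u),u]$ contains a crawl, so the steady-state freshness is $\mathbb E\,G(R)$. Periodic crawling with a uniform random phase and Poisson crawling, both at rate $p$, therefore give
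$$
F^{\rm per}(p)=\mathbb E\min(1,pR),\qquad F^{\rm Poi}(p)=1-\mathbb E e^{-pR}.
$$
Let $V^{\rm per}$ and $V^{\rm Poi}$ be the maxima of $\sum_i w_iF_i^{\rm per}(p_i)$ and $\sum_i w_iF_i^{\rm Poi}(p_i)$ subject to $\sum_i p_i\le B$.

**Goal**: Find the fraction of $\mathrm{OPT}$ that simple crawlers are guaranteed to achieve, and attain it online without knowing the laws.

**Key Contributions**: The following fractions of $\mathrm{OPT}$ are guaranteed for all $N$, $B$, $T$ and weights. None of them can be improved.

| Crawler | All renewal pages | Bursty pages |
|---|---|---|
| Periodic, best rates | $1/2$ | $1-1/e\approx0.632$ |
| Poisson, best rates | $1/e\approx0.368$ | $1/2$ |
| Poisson, rates at the fixed point of [1] | $\approx0.322$ (Theorem 8) | $2/(3+\sqrt2)\approx0.453$ |

The constants for all renewal pages are sharp even against bit crawlers. Theorem 6 shows that the constant $1/2$ survives a hard limit of one crawl per time slot.

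Our online algorithm is the following bit crawler. Let $m=BT/N$ be the number of crawls available per page, and assume $m>125$. Set
$$
n=\lfloor m^{2/3}\rfloor,\qquad \ell=T/n,\qquad b=B-5N/\ell,\qquad \eta=\sqrt{(\log n)/n}.
$$
Then $b>0$ and $\eta\le1/2$. The algorithm keeps a bandwidth share $y_i$ for each page, initially $y_i=w_i$. It runs $n$ rounds of length $\ell$. In the round $[a,a+\ell)$, it sets $p_i=by_i$ and takes three steps.

- *Crawl.* Crawl page $i$ at time $a$. Also crawl it with period $1/p_i$ throughout the round, using a new uniform phase.

- *Test.* Draw $t$ uniformly from the round and $U$ uniformly from $[0,1]$. Crawl page $i$ at the three times $\max(a,t-1/p_i)$, $\max(a,t-U/p_i)$ and $t$. Set $J_i=1$ if the page changed between the first two of these times but not between the last two. Otherwise set $J_i=0$.

- *Update.* Replace $y_i$ by
$$
y_i'=\frac{y_i}{1-\eta J_i+\lambda y_i/w_i},\tag{1}
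$$
where $\lambda\ge0$ is the unique number for which $\sum_i y_i'=1$.

The observed bits determine $J_i$, and the algorithm stores $O(1)$ numbers per page. Theorem 11 shows that its expected weighted freshness is at least
$$
\tfrac12\,\mathrm{OPT}-O\big(m^{-1/3}\sqrt{\log m}\big).
$$
The implied constant is absolute.

## 3 Analysis of Blind Crawling

We first prove the comparison theorem. We then apply it to slotted crawling and to the procedure of [1], and finally relate the results to the literature.

### 3.1 The Comparison Theorem

**Theorem 1.** *Suppose an informed crawler has rate at most $p>0$ and freshness $F$ on a page. Let $G:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Then*
$$
\mathbb E\,G(R)\ \ge\ F\cdot\mathbb E\,G(Z/p)\tag{2}
$$
*in each of the following cases.*

1. *The renewal law is arbitrary and $Z$ is uniform on $[0,1]$.*
2. *The page is bursty and $Z$ is exponential with mean $1$.*

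In the first case, $Z/p$ has the law of $R$ for a clockwork page with period $1/p$. In the second, it has the law of $R$ for a Poisson page with rate $p$.

**Corollary 2.** *For all renewal pages, $V^{\rm per}\ge\mathrm{OPT}/2$ and $V^{\rm Poi}\ge\mathrm{OPT}/e$. If all pages are bursty, then $V^{\rm per}\ge(1-1/e)\mathrm{OPT}$ and $V^{\rm Poi}\ge\mathrm{OPT}/2$.*

*Proof.* Give each page the rate that an informed crawler gives it. Pages with rate $0$ have freshness $0$. For the others, apply (2) with $G(x)=\min(1,px)$ and with $G(x)=1-e^{-px}$. The four constants are $\mathbb E\min(1,Z)$ and $1-\mathbb Ee^{-Z}$ for the two choices of $Z$. ∎

**Remark 3.** The guarantee holds for each page separately. Theorem 1 also shows how extra bandwidth substitutes for information: for $r\ge1$, it gives $F^{\rm per}(rp)\ge(1-\frac1{2r})F$.

The proof of Theorem 1 rests on a family of upper bounds on $F$, one for each time scale $c$.

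**Lemma 4.** *Suppose an informed crawler has rate at most $p$ and freshness $F$ on a page. Then, for every $c>0$,*
$$
F\le\Pr(R>c)+2p\,\mathbb E[R\mid R\le c].\tag{3}
$$
*If the page is bursty, then also*
$$
F\le\Pr(R>c)+p\,\mathbb E\min(R,c).\tag{4}
$$

*Proof.* The other pages are independent of this one, so we include them in the seed. A crawl of a fresh copy changes nothing and returns an answer that the crawler already has. We therefore delete such crawls.

Let $s_1<s_2<\cdots$ be the remaining crawl times, with $s_k=\infty$ if there are fewer than $k$. Let $e_k$ be the first change after $s_k$. The copy is fresh exactly on the intervals $[s_k,e_k)$.

Let $\mathcal G_k$ be generated by the seed and the changes in $[0,e_k]$. The time $s_1$ depends only on the seed, and the wait $d_k=s_{k+1}-e_k\ge0$ is $\mathcal G_k$-measurable. By induction, the index of $e_k$ among the changes in $[0,\infty)$ is a stopping time. Hence, given $\mathcal G_k$ and on $\{s_k<\infty\}$, the gaps $X_1,X_2,\ldots$ that follow $e_k$ are IID copies of $X$.

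Call a time $u$ *late* if $R(u)\le c$. Let $H$ be the amount of late time in $[0,T)$. By stationarity,
$$
\mathbb EH=T\Pr(R\le c).\tag{5}
$$
A gap of length $X$ contains $Y=\min(X,c)$ units of late time. The density of $R$ gives $\mathbb EY=\mu\Pr(R\le c)>0$ and $\mathbb EY^2=2\mu\,\mathbb E[R;R\le c]$. Thus
$$
\rho:=\frac{\mathbb EY^2}{\mathbb EY}=2\,\mathbb E[R\mid R\le c].
$$

Suppose $s_{k+1}<T$, and let $H_k$ be the late time in $[e_k,e_{k+1})$. With $Y_j=\min(X_j,c)$, we have
$$
H_k=Y_1+\dots+Y_\nu,\qquad \nu=\min\{j:X_1+\dots+X_j>d_k\}.
$$
Since $Y_j\le X_j$, the partial sums of the $Y_j$ first exceed $d_k$ at an index $\nu'\ge\nu$. Lorden's inequality (Theorem 12), applied to the $Y_j$, gives
$$
\mathbb E[H_k\mid\mathcal G_k]\le\mathbb E[Y_1+\dots+Y_{\nu'}\mid\mathcal G_k]\le d_k+\rho.\tag{6}
$$

Let $K$ be the number of remaining crawls, and let $S$ be the stale time in $[0,T)$. If $K=0$, then $H\le T=S$. If $K\ge1$, then $[s_1,e_1)$ contains at most $c$ units of late time, so
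$$
S=s_1+\sum_{k<K}d_k+(T-e_K)_+,\qquad H\le s_1+c+\sum_{k<K}H_k+(T-e_K)_+.
$$
The event $\{k<K\}=\{s_{k+1}<T\}$ belongs to $\mathcal G_k$. Also, $\mathbb ES=(1-F)T$ and $\mathbb EK\le pT$. Taking expectations and using (5) and (6), we obtain
$$
\Pr(R\le c)\le1-F+p\rho+c/T.
$$

To remove the last term, run the same crawler afresh on each of $L$ consecutive blocks of length $T$. In each block, let it ignore earlier answers and all changes before the start of the block. By stationarity, this is an informed crawler on $[0,LT)$ with rate at most $p$ and freshness at least $F$. The last term becomes $c/(LT)$, and letting $L\to\infty$ proves (3).

For (4), note that $[s_k,e_k)$ contains $\min(R(s_k),c)$ units of late time. Therefore,
$$
T-S\le(T-H)+\sum_{k\le K}\min(R(s_k),c).\tag{7}
$$
Given the seed, $R(s_1)$ has the law of $R$. Given $\mathcal G_k$, the variable $R(s_{k+1})$ is the overshoot over $d_k$ of the partial sums of the $X_j$. For a bursty page, this is stochastically smaller than $R$ by Theorem 13. Taking expectations in (7) proves (4). ∎

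*Proof of Theorem 1.* On $(0,\infty)$, the function $G$ is a nonnegative mixture of the functions $1$, $x$ and $\min(x,c)$ with $c>0$. For the constant function, (2) holds because $F\le1$. The function $x$ is the monotone limit of $\min(x,c)$. It thus suffices to prove that
$$
\Phi(c):=\mathbb E\min(R,c)\ \ge\ F\,\mathbb E\min(Z/p,c)\quad\text{for all }c>0.
$$

*Case 1.* The right side is constant for $c\ge1/p$ and $\Phi$ is nondecreasing, so we may assume $c\le1/p$. The right side then equals $F(c-pc^2/2)$.

Let $q=\Pr(R>c)$. If $q\ge F$, then $\Phi(c)\ge cq\ge cF$, which suffices. Otherwise, put $\theta=1-q/F$. Since $F\le1$, we have $1-q\ge\theta$. By (3),
$$
\begin{aligned}
\Phi(c)&=cq+(1-q)\,\mathbb E[R\mid R\le c]\ \ge\ cq+\frac{(1-q)(F-q)}{2p}\\
&\ge F\Big[c(1-\theta)+\frac{\theta^2}{2p}\Big]
=F\Big[c-\frac{pc^2}{2}+\frac{(\theta-pc)^2}{2p}\Big].
\end{aligned}
$$
Dropping the square gives the claim.

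*Case 2.* Since $\Phi'(c)=\Pr(R>c)$, inequality (4) says that $(e^{pc}\Phi(c))'\ge Fe^{pc}$. Integrating from $0$ gives
$$
\Phi(c)\ge F(1-e^{-pc})/p=F\,\mathbb E\min(Z/p,c).\qquad∎
$$

**Remark 5.** Case 1 extends to the metric of [3], in which a copy counts as current for a grace period $\beta$ after the first change it misses. The informed crawler's score $F_\beta$ is at most $F+p\beta$. Hence (3) holds for the pair $(F_\beta,R+\beta)$ whenever $c>\beta$. For $c\le\beta$, we have $\Pr(R+\beta>c)=1\ge F_\beta$. The proof above then gives $\mathbb EG(R+\beta)\ge F_\beta\,\mathbb EG(Z/p)$, and the left side is the blind schedule's score.

### 3.2 One Crawl per Time Slot

Periodic schedules for different pages can collide, so they respect the bandwidth only on average. We now show that, in slotted time, a hard constraint does not change the constant.

In the *slotted model*, gaps are positive integers, the change processes are stationary on $\mathbb Z$, and crawls occur at integer times. The horizon $T$ is also an integer.

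Given positive rates with $\sum_i p_i=1$, draw independent variables $U_i$ uniform on $[0,1]$. Give page $i$ the labels $(k+U_i)/p_i$ for $k\ge0$. Sort all the labels, and in slot $j=0,1,\ldots$ crawl the page that owns the $(j+1)$-th smallest. This *interleaved schedule* was used by Immorlica and Kleinberg [10] for recharging bandits.

**Theorem 6.** *In the slotted model, consider any informed crawler whose rates sum to at most $1$. There is an interleaved schedule whose long-run expected freshness on every page is at least half that of this crawler.*

*Proof.* Discard the pages with rate $0$, and increase the other rates until they sum to $1$. Use the interleaved schedule for these rates. Fix a page $i$, and write $P=1/p_i$ and $F=F_i$.

At integer times, $R(u)$ has the law of a variable $\bar R$ with $\Pr(\bar R=r)=\Pr(X\ge r)/\mu$ for $r\ge1$. If $U$ is an independent uniform variable on $[0,1]$, then $R=\bar R-U$ has density $\Pr(X>r)/\mu$. The proof of (3) uses stationarity only through (5) and invariance under shifts by $T$. Both hold here. Hence Case 1 of Theorem 1 applies to this $R$.

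Let $g$ be the number of slots from one crawl of page $i$ to the next. Then $g-1$ counts the labels of other pages in an interval of length $P$. Given $U_i$, the counts for different pages $j$ are independent. Each has mean $p_jP$ and takes values in $\{\lfloor p_jP\rfloor,\lceil p_jP\rceil\}$, so its variance is at most its mean. Thus $g$ has the same law for every crawl of page $i$, and
$$
\mathbb Eg=P,\qquad \operatorname{Var}g\le P-1.
$$

The $k$-th crawl of page $i$ occurs within a bounded distance of $kP$, and the schedule is independent of the changes. The long-run expected freshness is therefore $\mathbb E\min(\bar R,g)/P$, with $g$ independent of $\bar R$. We apply Jensen's inequality to $U$, and then Theorem 1 to $G(x)=\mathbb E\min(x+\frac12,g)$. This gives
$$
\mathbb E\min(\bar R,g)\ge\mathbb E\min(R+\tfrac12,g)\ge F\,\mathbb E\min(PZ+\tfrac12,g),
$$
where $Z$ is uniform on $[0,1]$. Finally,
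$$
\mathbb E\min(PZ+\tfrac12,g)=\frac{P+1}2-\frac{\mathbb E(P+\frac12-g)_+^2}{2P}
\ge\frac{P+1}2-\frac{\operatorname{Var}g+\frac14}{2P}\ge\frac P2 .
$$
The freshness is thus at least $F/2$. ∎

### 3.3 Crawling with the Poisson-Based Estimator

We return to continuous time and Poisson crawling. In this subsection, $F(p)$ means $F^{\rm Poi}(p)$. The law of large numbers (LLN) estimator of [1] is
$$
\hat\Delta_k=\frac{p\,\hat I_k}{k+\alpha_k-\hat I_k},\qquad \hat I_k=\sum_{j\le k}I_j,
$$
where $\alpha_k>0$ and $\alpha_k/k\to0$. We first identify what it estimates on a non-Poisson page.

**Proposition 7.** *Suppose a renewal page is crawled at the points of a Poisson process of rate $p>0$. Then, almost surely,*
$$
\hat\Delta_k\to\Delta(p):=\frac{p\,(1-F(p))}{F(p)}\qquad\text{and}\qquad
\frac1k\sum_{j=2}^kI_{j-1}(1-I_j)\to pF'(p).
$$

*Proof.* Extend the crawl process to $\mathbb R$; this affects only the initial bits. A crawl at time $u$ returns $0$ exactly when $[u-A(u),u)$ contains another crawl. It completes the pattern $1,0$ exactly when this interval contains precisely one crawl. By Mecke's formula, these two kinds of crawls have intensities
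$$
p\,\mathbb E[1-e^{-pR}]=pF(p)\qquad\text{and}\qquad p\,\mathbb E[pRe^{-pR}]=p^2F'(p).
$$
The change and crawl processes are jointly ergodic, so the long-run fractions of such crawls are $F(p)$ and $pF'(p)$. Both limits follow. ∎

The procedure in [1, Section 5] alternates between estimating the $\Delta_i$ at the current crawling rates and maximizing $\sum_i w_ip_i/(p_i+\Delta_i)$. The derivative of the $i$-th term is $w_i\Delta_i/(p_i+\Delta_i)^2$. With the limiting estimate $\Delta_i(p_i)$ inserted, it becomes
$$
v_i(p_i)=\frac{w_iF_i(p_i)\,(1-F_i(p_i))}{p_i}.
$$
We set $v_i(0)=v_i(0+)=w_i\mathbb ER_i\in(0,\infty]$. This corresponds to sampling neglected pages at a vanishing rate.

Call an allocation with $\sum_i p_i=B$ *self-consistent* if it satisfies the optimality conditions for its own estimates. That is, for some $\lambda>0$,
$$
v_i(p_i)\le\lambda\ \text{ for all }i,\quad\text{with equality whenever }p_i>0.
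$$
Each $v_i$ is continuous and strictly decreases to $0$, because $F_i(p)/p$ and $1-F_i(p)$ do. Hence there is exactly one self-consistent allocation. Let $V^{\rm LLN}=\sum_i w_iF_i(p_i)$ be its true freshness.

**Theorem 8.** *In either case of Theorem 1, let $\psi(x)=1-\mathbb Ee^{-xZ}$ and*
$$
\gamma=\sup_{0<x\le1}\frac{1/\psi(x)-1}{h(\psi(x),x)},\qquad\text{where }h(f,x)=f+\frac{1-f}{x}.\tag{8}
$$
*Then $V^{\rm LLN}\ge\mathrm{OPT}/(1+\gamma)$.*

For arbitrary renewal pages, $\psi(x)=1-(1-e^{-x})/x$. Numerically, the supremum is $\gamma\approx2.1055$, near $x=0.31$. For bursty pages, $\psi(x)=x/(1+x)$. The ratio in (8) is then $(1+x)/(1+x^2)$, so $\gamma=(1+\sqrt2)/2$.

*Proof.* We first record two facts:
$$
\frac1{\mathbb EZ}\le\gamma\qquad\text{and}\qquad \frac1{\psi(x)}-1\le\frac1{x\,\mathbb EZ}\quad(x>0).\tag{9}
$$
The first follows by letting $x\to0$ in (8). The second is an equality for exponential $Z$. For uniform $Z$, it reads $1-e^{-x}\le2\int_0^1(1-e^{-xu})\,du$, which holds by concavity.

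Consider an informed crawler with total rate at most $B$. Fix a page of weight $w$, on which this crawler has rate $q$ and freshness $F^*$. Let $p$ be the page's self-consistent rate, and let $f=F(p)$. We claim that
$$
wF^*\le(1+\gamma)\,wf+\gamma\lambda\,(q-p).\tag{10}
$$
Summing (10) over the pages proves the theorem, since $\sum_i q_i\le B=\sum_i p_i$.

If $q=0$, then $F^*=0$, and (10) follows from $\lambda p=wf(1-f)$. If $p=0<q$, apply (2) with $G(x)=x$. Together with (9), this gives $wF^*\le qw\,\mathbb ER/\mathbb EZ\le\gamma\lambda q$, as required.

Now let $p,q>0$ and put $x=p/q$. Since $\lambda(q-p)=wf(1-f)(1/x-1)$, claim (10) is equivalent to
$$
F^*/f\le1+\gamma\,h(f,x).\tag{11}
$$
Theorem 1, with $G(r)=1-e^{-pr}$ and rate $q$, gives $F^*/f\le1/\psi(x)$. There are three cases.

- If $x\ge1$, then $h(f,x)\ge1/x$, and (11) follows from (9).

- If $x<1$ and $f\le\psi(x)$, then $h(f,x)\ge h(\psi(x),x)$, and (11) follows from (8).

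- If $x<1$ and $f>\psi(x)$, let $x'$ be the largest number in $(x,1]$ with $\psi(x')\le f$. Either $\psi(x')=f$ or $x'=1$, and in both cases $h(\psi(x'),x')=h(f,x')\le h(f,x)$. Since $F^*\le1$, we get $F^*/f\le1/\psi(x')\le1+\gamma h(f,x)$ from (8).

This proves (11). ∎

Proposition 7 explains the difference between Theorem 8 and Corollary 2. The true marginal value $wF'(p)$ is $w/p$ times the frequency of the bit pattern $1,0$. The Poisson model replaces this frequency by $(1-F)F$, as if successive bits were independent. If the pattern is counted directly, the self-consistency conditions become the optimality conditions for $V^{\rm Poi}$.

### 3.4 Comparison with Existing Results

Li, Cline and Loguinov [13] analyze staleness for general change processes and show that constant intervals are best among schedules whose timing is independent of the changes. Wolf et al. [17] optimize schedules that are fixed in advance. Kolobov, Bubeck and Zimmert [11] learn the best periodic policy for general staleness costs, in a model where each refresh resets the cost process. These results compare open-loop policies with each other. To our knowledge, Theorem 1 is the first to compare them with all adaptive policies for arbitrary renewal pages.

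Ratios of this kind are called adaptivity gaps [8]. Constant-factor approximations are known for some other restless bandit problems, such as those of Guha, Munagala and Shi [9], whose policies use feedback. In recharging bandits [10], the expected reward depends only on the time since the last play. That covers Poisson pages, but not general renewal pages.

Our proof uses the inequalities of Lorden [14] and Brown [4], and truncating gaps is a standard device. Without truncation, Lorden's inequality gives only $F\le p\,\mathbb EX^2/\mu$. This bound is vacuous for heavy tails and for frequent crawling. The additional steps here are to charge late time against stale time, as in (6), and to turn the resulting bounds into the ordering (2).

## 4 Extremal Examples

### 4.1 Sharpness of the Constants

**Proposition 9.** *No constant in Theorem 1, Corollary 2, Theorem 6 or Theorem 8 can be improved. For arbitrary renewal pages, this remains true if the benchmark is restricted to bit crawlers.*

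*Proof.* *Theorem 1 and Corollary 2.* Take one page and $B=p$. First let $X\equiv1/p$. A bit crawler can crawl every $\delta$ time units until it sees a change. From then on, it crawls once per period until its budget runs out. Its freshness tends to $1$ as $T\to\infty$ and then $\delta\to0$. Since $R$ has the law of $Z/p$, inequality (2) is asymptotically an equality for every $G$.

For the bursty case, take a Poisson page of rate $p$. An informed crawler crawls at time $0$ and at each announced change before $T-1/p$. Its rate is $p$ and its freshness tends to $1$. Again $R$ has the law of $Z/p$.

*Theorem 6.* Take $N$ pages of equal weight with $X\equiv N$. A crawl made without feedback earns at most $\mathbb E\bar R=(N+1)/2$ fresh slots in expectation. So no schedule without feedback has average freshness above $(N+1)/(2N)$.

A bit crawler can learn all the phases in finitely many slots. Let them be $\varphi_1\le\dots\le\varphi_N$ in $\{1,\dots,N\}$, and put $K=\max_k|\varphi_k-k|$. It then crawls the page with phase $\varphi_k$ in the slots congruent to $k+K$ modulo $N$. This uses one crawl per slot, and each page is stale for at most $2K$ slots per period. The unsorted phases are IID uniform, so $\mathbb EK=o(N)$ by the Glivenko–Cantelli theorem. The freshness therefore tends to $1$.

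*Theorem 8.* Take two pages and $B=1$. We leave the weights unnormalized, since only ratios matter. Fix $x\in(0,1)$, write $\psi=\psi(x)$, and let $\lambda=\psi(1-\psi)/x$.

Page 1 has weight $1$ and is the extremal page above with $\mu=1$. Thus $F_1(x)=\psi$ and $v_1(x)=\lambda$. For page 2, let $R$ be exponential with mean $M$ with probability $\varepsilon$, and exponential with mean $1/M$ otherwise. Its gap law is a mixture of two exponentials, so it is bursty. Choose $w_2$ so that $v_2(1-x)=\lambda$. The allocation $(x,1-x)$ is then self-consistent.

As $M\to\infty$, we have $F_2(p)\to\varepsilon$ for every fixed $p>0$. Hence $w_2F_2(p)\to\lambda(1-x)/(1-\varepsilon)$. The benchmark can crawl page 2 blindly at a small rate $\delta$. With the remaining bandwidth, it achieves freshness close to $1-\delta$ on page 1. Let $T\to\infty$, then $M\to\infty$, and then $\delta,\varepsilon\to0$. In this limit,
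$$
V^{\rm LLN}\to\psi+\lambda(1-x)=\psi\,h(\psi,x),\qquad \liminf\mathrm{OPT}\ge1+\lambda(1-x).
$$
The ratio of the two right sides is $1+(1/\psi-1)/h(\psi,x)$. Its supremum over $x$ is $1+\gamma$. ∎

### 4.2 Necessity of the Assumptions

Theorem 1 assumes that the gaps are independent and that information arrives only through crawls. If either assumption is dropped, the linear guarantee is replaced by a quadratic one.

**Proposition 10.** *Consider any stationary change process of finite positive intensity. If a crawler, even one that knows the entire future, has rate at most $p$ and freshness $F$, then $F^{\rm per}(p)\ge F^2/2$. For each $F\in(0,1)$, this is sharp both for bit crawlers on non-renewal pages and for crawlers that are notified of every change of a renewal page.*

*Proof.* The pathwise inequality (7) holds for any crawler and gives $F\le\Pr(R>c)+pc$. Hence
$$
F^{\rm per}(p)=p\int_0^{1/p}\Pr(R>c)\,dc\ge p\int_0^{F/p}(F-pc)\,dc=F^2/2.
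$$

For sharpness, let the gaps have length $1$ or $\delta$, with a fraction $f$ of the time spent in the long gaps. Take $p=f$. Every blind schedule of rate $p$ has freshness at most $p\,\mathbb ER\le f(f+\delta)/2$.

If the gaps repeat in a fixed cycle containing one long gap, a bit crawler can learn the phase and crawl near the start of each long gap. If the gaps are IID, a notified crawler can crawl whenever a version reaches age $2\delta$. In both cases, the long-run rate is $f$, and the freshness tends to $f$ as $\delta\to0$. ∎

### 4.3 Practical Recommendations

For pages that are well described by renewal processes, the results suggest the following.

- Once the rates are well chosen, timing crawls by modification dates and expiry dates can at most double the freshness of periodic crawling. On bursty pages, it can add at most $59\%$.
- Notifications between crawls, such as those studied in [5], are subject to no such limit.
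- A Poisson crawler should count the pattern $1,0$ when setting rates. This needs one counter per page and removes the loss caused by the Poisson change model.

## 5 Estimating Optimal Crawling Rates

We now analyze the algorithm of Section 2. Its test bit $J_i$ plays the role of the pattern $1,0$ for periodic crawling. The update (1) is a mirror ascent step for a weighted logarithmic barrier. The use of random probes and of this type of barrier follows [11]. We condition on the change times, so we need no assumption on how quickly the pages mix.

**Theorem 11.** *The algorithm of Section 2 makes at most $BT$ crawls. Its expected weighted freshness on $[0,T)$ is at least $V^{\rm per}-\varepsilon_m$, where*
$$
\varepsilon_m=\frac{5n}{m}+\frac1n+2\sqrt{\frac{\log n}{n}}=O\big(m^{-1/3}\sqrt{\log m}\big).
$$
*In particular, it is at least $\mathrm{OPT}/2-\varepsilon_m$ for all renewal pages, and at least $(1-1/e)\mathrm{OPT}-\varepsilon_m$ for bursty pages.*

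*Proof.* Page $i$ is crawled at most $p_i\ell+5$ times in a round. Each round therefore uses at most $b\ell+5N=B\ell$ crawls.

Condition on all change times. Consider page $i$ in the $k$-th round $[a,a+\ell)$. Let $C$ be the set of times $u$ in the round for which the page changed in $(a,u]$. Define the concave function
$$
f_{k,i}(p)=1-\frac1\ell\int_C(1-pA(u))_+\,du.
$$
Outside $C$, the copy is fresh because of the crawl at time $a$. For $u\in C$, the interval $[u-A(u),u]$ lies in the round. It contains a periodic crawl with probability $\min(1,p_iA(u))$. Thus, given the earlier rounds, the expected freshness in this round is at least $f_{k,i}(p_i)$.

We have $J_i=1$ exactly when $t\in C$ and $U\le p_iA(t)<1$. Write $\mathbb E_k$ for expectation over the draws in round $k$. Then
$$
\mathbb E_kJ_i=\frac1\ell\int_Cp_iA(u)\,\mathbf 1\{p_iA(u)<1\}\,du=p_if_{k,i}'(p_i),
$$
where $f_{k,i}'$ is the right derivative. For any fixed positive vector $y^*$ with sum $1$, concavity now gives
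$$
\sum_iw_i\big[f_{k,i}(by_i^*)-f_{k,i}(by_i)\big]\le\mathbb E_k\sum_iw_iJ_i\Big(\frac{y_i^*}{y_i}-1\Big).\tag{12}
$$

To bound the right side, define
$$
D(y)=\sum_iw_i\Big(\frac{y_i^*}{y_i}-1-\log\frac{y_i^*}{y_i}\Big)\ge0,\qquad r_i=\frac{y_i'}{y_i}.
$$
The update (1) says that $\eta w_iJ_i/y_i=w_i/y_i-w_i/y_i'+\lambda$. Multiply by $y_i^*-y_i'$ and sum over $i$. The term with $\lambda$ vanishes, since both vectors sum to $1$. Rearranging gives
$$
\eta\sum_iw_iJ_i\Big(\frac{y_i^*}{y_i}-1\Big)=D(y)-D(y')+\sum_iw_i\big[\log r_i-(1-\eta J_i)(r_i-1)\big].
$$
For $0\le z\le1/2$, the maximum of $\log r-(1-z)(r-1)$ over $r>0$ is $-\log(1-z)-z\le z^2$. The last sum is therefore at most $\eta^2$. After telescoping, the expected average of (12) over the $n$ rounds is at most $D(w)/(n\eta)+\eta$.

Let the rates $q_i$ attain $V^{\rm per}$, with $\sum_iq_i=B$. Choose
$$
y_i^*=(1-1/n)\,q_i/B+w_i/n.
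$$
Since $y_i^*\ge w_i/n$, we have $D(w)\le\log n$. The preceding bound is then at most $2\sqrt{(\log n)/n}$.

It remains to average over the change times. Enlarging $C$ to the whole round shows that $\mathbb Ef_{k,i}(p)\ge F_i^{\rm per}(p)$ for every fixed $p$. The function $F_i^{\rm per}$ is concave, nondecreasing and zero at $0$, and $b/B=1-5n/m$. Hence
$$
\sum_iw_i\,\mathbb Ef_{k,i}(by_i^*)\ge\Big(1-\frac{5n}m\Big)\Big(1-\frac1n\Big)V^{\rm per}\ge V^{\rm per}-\frac{5n}m-\frac1n.
$$
This proves the bound $V^{\rm per}-\varepsilon_m$. Corollary 2 gives the last statement. ∎

## 6 Conclusion and Future Work

For arbitrary renewal pages, adaptivity is worth at most a factor of $2$ over periodic crawling and a factor of $e$ over Poisson crawling. Choosing the rates by the Poisson change model raises the latter factor to about $3.11$. All three factors are sharp, and the periodic guarantee can be attained online from single bits.

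Three questions remain open. First, our constants for bursty pages are shown to be sharp only against crawlers that learn expiry times; better constants may hold against bit crawlers. Second, Theorem 8 concerns the fixed point of the procedure in [1], and we have not shown that the procedure converges to it. Third, $1/2$ is optimal for schedules without feedback, but a learning algorithm that also adapts the timing of its crawls may have a better guarantee.

## Appendix A: Results from Renewal Theory

Let $\xi_1,\xi_2,\ldots$ be IID positive variables with finite mean. For $d\ge0$, let $\nu(d)$ be the first index at which their partial sum exceeds $d$. The *overshoot* is $O_d=\xi_1+\dots+\xi_{\nu(d)}-d$.

**Theorem 12** (Lorden [14]). *For every $d\ge0$, we have $\mathbb EO_d\le\mathbb E\xi_1^2/\mathbb E\xi_1$.*

**Theorem 13** (Brown [4]). *If $\xi_1$ has decreasing failure rate, then $O_d$ is stochastically nondecreasing in $d$. Consequently, every $O_d$ is stochastically smaller than the limiting overshoot, whose density is $\Pr(\xi_1>r)/\mathbb E\xi_1$.*

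We also use three standard facts about point processes; see [12].

1. For a stationary simple point process of finite positive intensity $p$, the probability of a point in an interval of length $x$ is $p\,\mathbb E\min(x,g)$, where $g$ is a typical gap. This probability is therefore concave in $x$.

2. If $\Pi$ is a Poisson process of rate $p$, then $\mathbb E\sum_{u\in\Pi}\phi(u,\Pi\setminus\{u\})=p\int\mathbb E\phi(u,\Pi)\,du$ for every measurable $\phi\ge0$. This is Mecke's formula.

3. A stationary renewal process is ergodic, and a homogeneous Poisson process is mixing. An independent pair of such processes is therefore jointly ergodic.
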